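\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Suboptimality of QMIX: Short Proofs and a Corrected Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonic value factorisation lets cooperating agents choose their actions independently, but it can lead them away from the best joint action. The main theorem of Mahajan et al.\ \cite{maven} asserts that QMIX fails in this way on a family of $n$-player, $k$-action matrix games, for an explicit range of the payoff gap $\delta$. We show that the theorem is false for the full QMIX class, so it has no proof as printed. We then give short proofs of what is true. One variance inequality yields the whole printed range for the approximations that the original proof examines, and more generally whenever each agent ranks its actions in increasing or decreasing order. For the full class, a counting argument proves suboptimality on a corrected range, which is tight up to a factor of about two. We also refute and repair the companion theorem on $\epsilon$-greedy visitation.
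\end{abstract}

\section{Introduction}

Value factorisation is a standard way to obtain decentralised policies in cooperative \emph{multi-agent reinforcement learning} (MARL). QMIX \cite{qmix} approximates the joint action-value by a monotonic function of per-agent utilities, and each agent then maximises its own utility. When the true values are not monotonic, even the best approximation may select the wrong joint action.

Mahajan et al.\ \cite{maven} quantify this effect for every number of agents and actions, and use it to motivate their algorithm MAVEN. Their proof first reduces to approximations with three values, by an exchange argument that is not supplied. It then solves two quadratic programs through their KKT conditions and compares the optima.

In this paper, we seek the simplest proof of their theorem. \textbf{We do not prove the printed statement for the full QMIX class, because it is false.} With two agents, twenty actions, base payoff $1$ and gap $9$, the theorem predicts a suboptimal policy. Yet an approximation with the optimal policy has squared error $36$, and every approximation with another policy has squared error at least $40.5$. The reduction overlooks that agents are free to reorder their actions.

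Two versions of the theorem survive. Theorem~\ref{thm:ordered} keeps the printed constant exactly and restricts the rankings. It contains everything that the original calculation establishes and needs no constrained optimisation. Theorem~\ref{thm:all} keeps the full QMIX class and corrects the constant. Theorem~\ref{thm:eps} treats $\epsilon$-greedy visitation. Together they confirm the qualitative conclusion of \cite{maven}: for all $n\ge2$ and $k\ge3$, QMIX is suboptimal on these games when the gap is small enough.

\section{Background}
\label{sec:background}

There are $n\ge2$ agents with action set $U=\{0,\dots,k-1\}$, where $k\ge3$. For a joint action $\uu=(u^1,\dots,u^n)$ write $|\uu|=\sum_iu^i$. Given $R,\delta>0$, the payoff template of \cite{maven} is
\[
Q(\uu)=\begin{cases}
R+\delta & \uu=\zero,\\
0 & \uu\in B=\{\uu:1\le|\uu|\le k-2\},\\
R & \uu\in A=\{\uu:|\uu|\ge k-1\}.
\end{cases}
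\]
The sets $B$ and $A$ have sizes $b=\sum_{s=1}^{k-2}\binom{n+s-1}{s}$ and $a=k^n-b-1$.

\paragraph{QMIX \cite{qmix}} represents functions $f(\uu)=g(q_1(u^1),\dots,q_n(u^n))$ whose mixer $g$ is nondecreasing in each argument. After ties are broken in any way, each utility $q_i$ gives a \emph{ranking} of $U$, and $f$ never decreases when one agent switches to a higher-ranked action. We call a function together with such rankings a \emph{fit}. Conversely, every fit is representable: use the ranks as utilities and interpolate. The \emph{greedy action} of a fit consists of the agents' top-ranked actions, and it maximises $f$. The fit is \emph{$\delta$-suboptimal} if its greedy action earns at least $\delta$ less than the optimum, that is, if it is not $\zero$.

As in \cite{maven,wqmix}, QMIX is taken to learn a \emph{best fit}, meaning a minimiser of
\[
\Loss(f)=\sum_{\uu}w(\uu)\,\big(f(\uu)-Q(\uu)\big)^2,
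\]
where $w$ is proportional to the visitation frequencies. Under \emph{uniform visitation} we take $w\equiv1$, and the time horizon plays no role.

\paragraph{MAVEN \cite{maven}} is motivated by two theorems. The main one asserts that, under uniform visitation, QMIX is $\delta$-suboptimal whenever
\begin{equation}
\label{eq:printed}
0<\delta\le\delta_M:=R\left[\sqrt{\frac{a(b+1)}{a+b}}-1\right].
\end{equation}
Its proof counts a tie in the loss as a failure of QMIX. The second concerns $T$ steps of $\epsilon$-greedy visitation with final rate $\upsilon=\epsilon(T)$. It asserts suboptimality whenever
\begin{equation}
\label{eq:printed2}
0<\delta\le R\left[\sqrt{a\Big(\frac{\upsilon b}{(2-\upsilon)(a+b)}+1\Big)}-1\right],
\end{equation}
with a probability that tends to $1$ as $T\upsilon^2\to\infty$.

\section{Analysis}

We first identify a class of fits for which the constant $\delta_M$ is valid.

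\begin{definition}[Ordered fits]
A fit is \textbf{ordered} if each agent's ranking is either $0\prec1\prec\dots\prec k-1$ or its reverse. An ordered fit is \textbf{three-level} if it is constant on $A$ and constant on $B$.
\end{definition}

The proof in \cite{maven} optimises over three-level fits only. Table~\ref{tab:example} shows that this loses generality in that paper's own example. The fit in (b) has loss about $66.8$, whereas the best three-level fit has loss $\frac23(10.4)^2\approx72.1$.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
 & 0 & 1 & 2\\\hline
0 & 10.4 & 0 & 10\\
1 & 0 & 10 & 10\\
2 & 10 & 10 & 10\\
\multicolumn{4}{c}{(a)}
\end{tabular}\qquad\qquad
\begin{tabular}{c|ccc}
 & 0 & 1 & 2\\\hline
0 & 10.1 & 10/3 & 10.1\\
1 & 10/3 & 10/3 & 10\\
2 & 10.1 & 10 & 10.1\\
\multicolumn{4}{c}{(b)}
\end{tabular}
\caption{(a) The example game of \cite{maven}. (b) A fit in which both agents rank $1\prec0\prec2$.}
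\label{tab:example}
\end{table}

\begin{theorem}[Uniform visitation, ordered fits]
\label{thm:ordered}
Minimise the loss over ordered fits, under uniform visitation. If $0<\delta<\delta_M$, the greedy action of every minimiser earns exactly $R$. If $\delta=\delta_M$, this holds for at least one minimiser. The same is true when minimising over three-level fits.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ordered}.\end{proof}

For arbitrary rankings, the threshold is governed by those actions in $B$ at which some agent plays $0$. Let $z(\uu)$ be the number of zero coordinates of $\uu$, and put
\[
c=\big|\{\uu\in B:z(\uu)\ge1\}\big|=b-\binom{k-2}{n},
\qquad
\Lambda=\sum_{\uu\in B}\big(1-2^{-z(\uu)}\big).
\]
The $n$ unit vectors are counted by $c$, so $1\le c/2\le\Lambda\le c\le b$.

\begin{theorem}[Uniform visitation, all fits]
\label{thm:all}
Under uniform visitation:
\begin{enumerate}
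\item[(i)] if $0<\delta<R\big[\sqrt{\Lambda(b+1)/b}-1\big]$, every best fit is $\delta$-suboptimal;
\item[(ii)] if $\delta>R\sqrt{2c}$, every best fit has the optimal greedy action $\zero$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:all}.\end{proof}

The range in (i) is never empty, and it includes the game in Table~\ref{tab:example}. The two parts place the change from failure to success between $R(\sqrt{c/2}-1)$ and $R\sqrt{2c}$.

With many agents, (i) recovers almost all of the printed range. If $n\ge k-1$, every $\uu\in B$ has $z(\uu)\ge n-k+2$, so $\Lambda/b\ge1-2^{k-2-n}$. Since $(R+\delta_M)^2\le R^2(b+1)$, part (i) applies whenever
\[
R+\delta<\sqrt{1-2^{k-2-n}}\;(R+\delta_M).
\]

We turn to $\epsilon$-greedy visitation. At step $t\le T$, each agent independently plays a uniformly random action with probability $\epsilon(t)\ge\upsilon>0$. Otherwise it plays its current greedy action, which may depend on the past in any way. The weight $w(\uu)$ is the fraction of steps at which $\uu$ was played.

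\begin{theorem}[$\epsilon$-greedy visitation]
\label{thm:eps}
Let $p=(\upsilon/k)^n$ and $0<\delta<R(p/2)^{3/2}$. With probability at least $1-k^n\exp(-Tp^2/2)$, every best fit is $\delta$-suboptimal.
\end{theorem}
\begin{proof}See Appendix~\ref{app:eps}.\end{proof}

This range is much smaller than \eqref{eq:printed2}, and we do not claim that it is tight.

\section{Methodology}

None of our proofs computes a best fit. To exclude a greedy action, it is enough to bound the loss of all fits with that action from below and to exhibit one fit that does better.

For ordered fits, choosing $\zero$ forces $f$ to fall in the directions in which $Q$ rises on $A\cup B$. There $f$ is no better than a constant, so the variance of $Q$ bounds its loss. This observation replaces the exchange argument and both quadratic programs of \cite{maven}.

For arbitrary fits, choosing $\zero$ means that every agent ranks $0$ above $k-1$. Each zero-payoff action counted by $c$ is then valued at least as highly as a private set of actions that pay $R$, and these disjoint errors add up.

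\section{Counterexamples}

Throughout this section $R=1$.

\subsection{Uniform visitation}

For $n=2$ we have $b+1=k(k-1)/2$ and $a=k(k+1)/2$. Hence $\delta_M=(k-2)/2$ and $c=2(k-2)$. By Theorem~\ref{thm:all}(ii), every best fit is optimal when
\[
2\sqrt{k-2}<\delta\le(k-2)/2,
\]
although these gaps satisfy \eqref{eq:printed}. The interval is nonempty for all $k\ge19$. For $k=20$ the numbers are $a=210$, $b=189$, $c=36$ and $\delta_M=9$, which gives the example in the introduction.

The printed theorem fails in the same way for every fixed $n\ge2$ and large $k$. Indeed, $b\sim k^n/n!$ gives $\delta_M=\Theta(k^{n/2})$, whereas $\sqrt{2c}=O(k^{(n-1)/2})$.

\paragraph{Small mixers.} The failure does not depend on an expressive mixer. Take $n=2$ and $\delta=\delta_M$. Give both agents the utility $q(0)=1$ and $q(j)=j/k$ for $j\ge1$. With $s=q(u^1)+q(u^2)$, let
\[
f(\uu)=s-\tfrac12+k\big(\delta-\tfrac12\big)\max\big(0,\,s-2+\tfrac1k\big).
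\]
This mixer has two rectified units with nonnegative weights, and rescaled ELU units approximate it uniformly. It is exact at $\zero$ and equals $s-\frac12$ elsewhere. The other actions with a zero coordinate contribute $O(k)$ to the loss, and the rest form a Riemann sum. Thus
\[
\frac{\Loss(f)}{k^2}\longrightarrow\int_0^1\!\!\int_0^1\big(x+y-\tfrac12-\mathbf 1[x+y\ge1]\big)^2\,dx\,dy=\frac1{12}.
\]
By \eqref{eq:two} below, every suboptimal fit has loss at least $\delta^2/2\sim k^2/8$, which is larger for large $k$.

\subsection{$\epsilon$-greedy visitation}

Take $n=k=3$ and $\delta=3$. Then $a=23$ and $b=3$, so \eqref{eq:printed2} holds for every $\upsilon$. Use any decreasing schedule with $\epsilon(t)\ge0.96$. At each step, every joint action has conditional probability between $0.32^3>0.032$ and $0.36^3<0.047$. By \eqref{eq:azuma} below, all the weights lie in $[0.032,0.047]$ with probability tending to $1$ as $T\to\infty$.

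On that event, the three-level fit equal to $4$ at $\zero$ and to $1$ elsewhere has loss at most $3\cdot0.047=0.141$. By \eqref{eq:two}, every suboptimal fit has loss at least $0.032\cdot9/2=0.144$. So the probability of suboptimality tends to $0$, even among three-level fits.

The cause here is algebraic. The original proof replaces $a,b$ in \eqref{eq:printed} by $\rho a,\rho b$ for a visitation ratio $\rho$. This gives $a(\rho b+1)/(a+b)$ under the square root, and the denominator $a+b$ is then dropped.

\section{Related Work}

The closest work is that of Mahajan et al.\ \cite{maven}. The game, the fit $f_*$ in Appendix~\ref{app:ordered}, and the two loss values compared there are theirs. We know of no other proof of their theorem and no earlier correction of it. Son et al.\ \cite{qtran} give a $3\times3$ game on which QMIX fails. Rashid et al.\ \cite{wqmix} formalise QMIX as a least-squares projection and show by example that it can select the wrong action. They also show that a projection with the right greedy action is exact at that action, a fact we rederive in Appendix~\ref{app:eps}. Wang et al.\ \cite{wang} analyse linear factorisation. Wan et al.\ \cite{wan} and Tao et al.\ \cite{tao} study which greedy actions are stable during training, and the latter also exclude a greedy action by exhibiting a fit of smaller loss.

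Our tools are classical. The correlation inequality is due to Harris \cite{harris}. Theorem~\ref{thm:all} adapts an idea from monotonicity testing \cite{fischer}, where the distance to monotonicity is bounded below by disjoint violations and above by a set that meets all violations. That a least-squares monotonic fit averages the data on each of its level sets is standard in isotonic regression \cite{barlow}.

\section{Conclusion and Future Work}

The threshold of \cite{maven} follows from a variance inequality when the agents' rankings follow the order of the matrix, and it is false when they are free. For free rankings, the threshold lies between $R(\sqrt{c/2}-1)$ and $R\sqrt{2c}$. Its exact value, and the right range under $\epsilon$-greedy visitation, remain to be determined. Like the original analysis, ours concerns global minimisers of the loss. Which fits gradient descent reaches is a separate question.

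\appendix
\section{Proofs}

By scaling we may take $R=1$. Write $H=1+\delta$.

\subsection{Uniform visitation, ordered fits}
\label{app:ordered}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
Let $f_*$ equal $1$ on $A$ and $H/(b+1)$ elsewhere. Whenever $H\le b+1$, this is a three-level fit with greedy action $(k-1,\dots,k-1)\in A$ and
\begin{equation}
\label{eq:fstar}
\Loss(f_*)=\frac{bH^2}{b+1}.
\end{equation}
The hypothesis $\delta\le\delta_M$ reads $H^2\le a(b+1)/(a+b)$. It gives $H\le b+1$ and $\Loss(f_*)\le ab/(a+b)$, strictly if $\delta<\delta_M$.

Now let $f$ be an ordered fit whose greedy action is outside $A$. No agent ranks $k-1$ highest, so $f$ is nonincreasing in every coordinate. For $\uu$ uniform on $A\cup B$, we claim that $\Cov(f,Q)\le0$. It then follows that
\[
\Loss(f)\ge(a+b)\Var(Q-f)\ge(a+b)\Var Q=\frac{ab}{a+b}\ge\Loss(f_*),
\]
with the last step strict if $\delta<\delta_M$. This proves the theorem, given the claim. For a three-level fit the claim is immediate, because its value on $A$ is at most its value on $B$. The case treated in \cite{maven} is now complete.

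For a general ordered fit we use Harris's inequality \cite{harris}: if $F$ is a nonincreasing and $G$ a nondecreasing function of finitely many independent, finitely valued real random variables, then $\E[FG]\le\E F\,\E G$. (For one variable $Y$ with an independent copy $Y'$, expand $\E[(F(Y)-F(Y'))(G(Y)-G(Y'))]\le0$. For several, average out one variable at a time.)

Generate $\uu$ by $u^i=X_i\,\mathbf 1[\pi(i)\le J]$. Here $J\ge1$ has the law of the number of nonzero coordinates of $\uu$, $\pi$ is a uniform permutation of the agents, the $X_i$ are uniform on $\{1,\dots,k-1\}$, and all are independent. Given $\pi$, the value $f(\uu)$ is nonincreasing in $(J,X_1,\dots,X_n)$, while $Q(\uu)=\mathbf 1[|\uu|\ge k-1]$ is nondecreasing. Hence
\[
\E[fQ\mid\pi]\le\E[f\mid\pi]\;\E[Q\mid\pi]=\E[f\mid\pi]\;\E Q,
\]
where the equality holds because $Q$ is symmetric in the agents. Averaging over $\pi$ proves the claim.
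\end{proof}

\subsection{Uniform visitation, all fits}
\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i) The hypothesis gives $H^2<\Lambda(b+1)/b\le b+1$. So $f_*$ is a fit, and $\Loss(f_*)<\Lambda$ by \eqref{eq:fstar}. It suffices to show that every fit $f$ with greedy action $\zero$ has loss at least $\Lambda$.

For $\uu\in B$, let $D(\uu)$ consist of the $m=2^{z(\uu)}$ joint actions obtained by changing any subset of the zero coordinates of $\uu$ to $k-1$. No coordinate of $\uu$ equals $k-1$, so each member of $D(\uu)$ determines $\uu$, and these sets are disjoint. Each $\vv\in D(\uu)\setminus\{\uu\}$ has $Q(\vv)=1$. It also has $f(\vv)\le f(\uu)$, since every agent ranks $0$ highest. With $x=\min(f(\uu),1)$, the loss on $D(\uu)$ is therefore at least
\[
x^2+(m-1)(1-x)^2=m\Big(x-1+\frac1m\Big)^2+1-\frac1m\ge1-2^{-z(\uu)}.
\]
Summing over $B$ gives $\Loss(f)\ge\Lambda$.

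(ii) Let $f_\circ$ be $Q$ with the $c$ zero payoffs that have a zero coordinate raised to $1$. Let every agent rank $1\prec2\prec\dots\prec k-1\prec0$. Suppose one agent switches to a higher-ranked action. The old joint action is not $\zero$, so its value is at most $1$. If the new one has a zero coordinate, its value is at least $1$. Otherwise neither has a zero coordinate, $f_\circ=Q$ at both, and the coordinate sum has increased. In both cases the value does not decrease. So $f_\circ$ is a fit, and its loss is $c$.

A fit $f$ with greedy action $\vv\ne\zero$ has $f(\vv)\ge f(\zero)$ and $Q(\vv)\le1$. The errors $H-f(\zero)$ and $f(\vv)-Q(\vv)$ thus sum to at least $\delta$, and so
\begin{equation}
\label{eq:two}
\big(f(\zero)-Q(\zero)\big)^2+\big(f(\vv)-Q(\vv)\big)^2\ge\delta^2/2.
\end{equation}
When $\delta>\sqrt{2c}$ this exceeds $\Loss(f_\circ)$, so $f$ is not a best fit.
\end{proof}

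\subsection{$\epsilon$-greedy visitation}
\label{app:eps}

We use the Azuma--Hoeffding inequality \cite{azuma,hoeffding}. If $I_1,\dots,I_T$ are adapted $\{0,1\}$-valued variables and $p_t$ is the conditional mean of $I_t$ given the past, then for $\lambda>0$ and either sign,
\begin{equation}
\label{eq:azuma}
P\Big[\pm\frac1T\sum_{t=1}^T(I_t-p_t)\ge\lambda\Big]\le\exp(-2T\lambda^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Put $\mu=p/2$. Every joint action has conditional probability at least $p$ at every step. By \eqref{eq:azuma} and a union bound, all weights are at least $\mu$ with the stated probability. Assume this event, and suppose that a best fit $f$ has greedy action $\zero$.

Resetting $f(\zero)$ to $H$ and capping all other values at $1$ leaves a fit, and lowers the loss if it changes anything. Hence $f(\zero)=H$ and $f\le1$ elsewhere.

Let $\mathbf e=(0,1,0,\dots,0)\in B$ and $S=\{\uu:f(\uu)=f(\mathbf e)\}$. Shifting $f$ on $S$ by a small constant of either sign leaves a fit, so $f(\mathbf e)$ is the weighted mean of $Q$ on $S$. Since $\zero\notin S$, $Q(\mathbf e)=0$ and the weights sum to $1$, this mean is at most $1-\mu$. The action $\vv=(k-1,1,0,\dots,0)$ has $Q(\vv)=1$ and $f(\vv)\le f(\mathbf e)$. The slice $\{\uu:u^1=k-1\}$ therefore carries loss at least $\mu^3$.

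Move $k-1$ to the top of the first agent's ranking. On this slice, redefine $f$ to be $H$ at $(k-1,0,\dots,0)$ and $1$ elsewhere. The new slice respects the other agents' rankings and dominates each parallel slice pointwise, so the result is a fit. Its loss on the slice is at most $\delta^2<\mu^3$, and its loss elsewhere is unchanged. This contradicts the choice of $f$.
\end{proof}

\end{document}
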